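# The cost of sampling on a sliding boundary arc: a two-term expansion and $N^{2/3}$ bounces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth optimal control problem with a free final state and one inequality state constraint. We assume that its relaxed solution slides on the boundary during the whole time interval by mixing two control values. Under uniqueness, nondegeneracy, second-order and twist assumptions, we prove that the optimal cost with $N$ equal sampling intervals is
$$V+c_1N^{-1}-c_2N^{-4/3}+o(N^{-4/3}),\qquad c_1,c_2>0,$$
where $V$ is the optimal cost with permanent controls. The constant $c_1$ is explicit. The constant $c_2$ is an explicit integral involving one universal function, which is defined by a lattice point problem. We also prove that every optimal sampled-data trajectory touches the boundary at a number of sampling times of exact order $N^{2/3}$.

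**Mathematics Subject Classification.** 49J45, 49M25, 93C57, 11P21, 37A17.

**Keywords.** Sampled-data control, state constraints, bouncing trajectories, sliding regimes, lattice points, horocycles.

## 1. Introduction

### 1.1. Sampled-data controls and state constraints

A sampled-data control is constant between consecutive sampling times. Bettiol and Bourdin [3] proved a Pontryagin maximum principle for such controls under inequality state constraints, on arbitrary time scales and without convexity of the velocity sets. Their numerical example exhibits a phenomenon studied by Bourdin and Dhar [4]: instead of following the boundary of the state constraint, the optimal trajectory *bounces* on it finitely many times. This raises two quantitative questions. How much does the bouncing cost, and how many bounces are there?

### 1.2. The cost of sampling

Bourdin and Trélat proved that optimal sampled-data solutions converge to permanent ones, first for linear-quadratic problems [5] and then for nonlinear problems with convex extended velocity sets [6]. Running state constraints are left open in [6, Remark 7]. For control-affine systems, Veliov [14, 15] obtained error estimates of order higher than one under suitable conditions. Without convexity, the rounding estimates of Sager, Bock and Diehl [12] give errors of order $1/N$. As far as we know, neither an asymptotic expansion of the optimal cost on a fixed grid nor the growth rate of the number of contacts has been published for a nonconvex state constrained problem.

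### 1.3. Sliding regimes and lattice points

When the velocity sets are not convex, a trajectory may follow the boundary by mixing a control value that points outward with one that points inward. This is a sliding regime in the sense of Gamkrelidze [8]. On a grid, the mixture becomes a sequence of whole steps. The distance to the boundary is then governed by fractional parts, as in the problem of counting lattice points under a curve.

The controller can bend this curve, at a quadratic cost, by moving the two control values slightly. The gain and the cost balance over about $N^{1/3}$ steps. This is the scale of the Voronoi–van der Corput estimate for lattice points (see [10]), of Jarník's theorem [11], and of the integer hull of a large disc [2].

### 1.4. Contributions of the present paper

Theorem 3.1 answers both questions, in any state dimension, for a nondegenerate sliding regime that occupies the whole time interval. It gives the first two terms of the optimal cost. The second term has a fractional order although all data are smooth. The theorem also shows that only a proportion of order $N^{-1/3}$ of the sampling times are contact times.

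The proof borrows several ideas. The dissection of Section 5.2 adapts the classical elementary method for lattice points. The passage to a cell problem is in the spirit of the two-scale method of Alberti and Müller [1]. The coordinates of Section 6.1 are a form of Goh's transformation [9]. The main external results used are the equidistribution of horocycles and the maximum principle of [3].

### 1.5. Organization of the paper

Section 2 recalls facts about lattices. Section 3 states the main result, and Section 4 gives an example. Section 5 solves an auxiliary lattice problem, from which Section 6 deduces the theorem.

## 2. Basics on lattice points

Set $\psi(y):=\lceil y\rceil-y-\frac12$. This function is lower semicontinuous and has mean zero over a period.

**Lemma 2.1.** *Let $q\ge1$ and $r$ be integers, and let $j$ range over $q$ consecutive integers. If $Y_j-rj/q$ stays in an interval of length $\delta$, then*
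$$\Big|\sum_j\psi(Y_j)\Big|\le\tfrac12\gcd(q,r)+q\delta .$$
*If $\delta=0$ and some $Y_j$ is an integer, the sum equals $-\frac12\gcd(q,r)$. If $\gcd(q,r)=1$, at most $1+q\delta$ of the $Y_j$ are integers.*

*Proof.* With $k=\gcd(q,r)$, Hermite's identity gives $\sum_j\psi(c+rj/q)=k\psi(qc/k)$. The first two claims follow, because $\psi(y)+y$ is nondecreasing. The last holds because the numbers $rj/q$ are distinct multiples of $1/q$ modulo $1$. ∎

Dirichlet's theorem states that for $a\in\mathbb R$ and $Q\ge1$ there are coprime integers $q,r$ with $1\le q\le Q$ and $|qa-r|\le1/Q$.

Let $X$ be the space of lattices of covolume one in $\mathbb R^2$, with its $\mathrm{SL}_2(\mathbb R)$-invariant probability measure $\mu$. Put
$$\Lambda(a,n):=\{(q/n,\ n(r-aq)) : (q,r)\in\mathbb Z^2\}\in X .$$
Replacing $a$ by $a+\sigma/n^2$ applies the shear $(s,y)\mapsto(s,y-\sigma s)$ to this lattice.

**Theorem 2.2** (equidistribution of horocycles, see [7, 13]). *If $a$ is uniformly distributed in a fixed interval of positive length, then the law of $\Lambda(a,n)$ converges weakly to $\mu$ as $n\to\infty$.*

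## 3. Main result and comments

### 3.1. The problem and the hypotheses

Consider the problem
$$\text{minimize } g(x(1)),\qquad \dot x=f(x,u),\quad x(0)=x_0,\quad u(t)\in U,\quad h(x(t))\le0\ \text{ on }[0,1]. \tag{P}$$
Time dependence and running costs can be included by adding state variables. Let $V$ be the infimum over measurable controls. Problem $(\mathrm P_N)$ is (P) restricted to controls that are constant on each interval $[i/N,(i+1)/N)$, and $V_N$ is its infimum. The Hamiltonian is $H(x,u,p):=\langle p,f(x,u)\rangle$.

In the hypotheses below, all functions of $t\in[0,1]$ are smooth, except the controls $w$ in (H4).

**(H1)** The maps $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ and $g,h:\mathbb R^d\to\mathbb R$ are smooth, and $U$ is compact and convex.

**(H2)** *Sliding regime.* There are $x^*$, $u^0$, $u^1$ and $\alpha$, with $0<\alpha<1$, such that $x^*(0)=x_0$, $h(x^*)\equiv0$ and
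$$\dot x^*=\sum_{j=0,1}\alpha^jf(x^*,u^j),\qquad \Delta:=\langle\nabla h(x^*),f(x^*,u^0)-f(x^*,u^1)\rangle>0,$$
where $\alpha^0:=1-\alpha$ and $\alpha^1:=\alpha$. Superscripts label the two modes.

**(H3)** *Nondegenerate extremal.* There are a costate $p$, a density $\eta>0$ and a number $\nu>0$ such that
$$-\dot p=\sum_j\alpha^j\nabla_xH(x^*,u^j,p)-\eta\nabla h(x^*),\qquad -p(1)=\nabla g(x^*(1))+\nu\nabla h(x^*(1)).$$
For every $t$, the maximizers of $H(x^*,\cdot,p)$ on $U$ are exactly $u^0$ and $u^1$, and both are interior to $U$. The matrices $R^j:=-\nabla^2_{uu}H(x^*,u^j,p)$ are positive definite. The vectors $\ell^j:=\Delta^{-1}\nabla_uf(x^*,u^j)^\top\nabla h(x^*)$ do not vanish.

**(H4)** *Second-order condition.* For small $w=(w^0,w^1)\in L^\infty$, let $\mathcal J(w)$ be the cost of the solution of
$$\dot x=(1-a)f(x,u^0+w^0)+af(x,u^1+w^1),\qquad x(0)=x_0,$$
where $a=a(t,x,w)$ makes the velocity orthogonal to $\nabla h(x)$. There is $c>0$ such that $\mathcal J''(0)(w,w)\ge c\|w\|_{L^2}^2$ for all $w$.

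**(H5)** *Uniqueness.* Every sequence of admissible trajectories of (P) with $\limsup g(x(1))\le g(x^*(1))$ converges uniformly to $x^*$.

**(H6)** *Twist.* The derivative $\dot\alpha$ does not vanish.

### 3.2. The expansion and the number of bounces

Define the positive functions
$$\omega:=\eta\Delta,\qquad \chi^j:=\langle(R^j)^{-1}\ell^j,\ell^j\rangle,\qquad \chi:=\alpha^0\chi^0+\alpha^1\chi^1 .$$
For $\beta\neq0$, define
$$\Phi(\beta):=-\lim_{N\to\infty}N^{-2/3}\min_{Y\in\mathbb R^{N+1}}\sum_{i=0}^{N-1}\Big[\frac N2\Big(Y_{i+1}-Y_i-\frac{\beta i}N\Big)^2+\psi(Y_i)\Big]. \tag{3.1}$$

**Theorem 3.1.** *The limit (3.1) exists and is finite. The function $\Phi$ is continuous on $\mathbb R\setminus\{0\}$, and $\Phi>1/10$. Under (H1)–(H6), one has $V=g(x^*(1))$, Problem $(\mathrm P_N)$ has a solution for large $N$, and the following hold.*

**(i)** *As $N\to\infty$,*
$$V_N=V+\frac{c_1}N-\frac{c_2}{N^{4/3}}+o(N^{-4/3}),$$
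*where*
$$c_1=\frac12\int_0^1\omega\,dt,\qquad c_2=\int_0^1\omega^{4/3}\chi^{1/3}\,\Phi\Big(\frac{\dot\alpha}{\omega\chi}\Big)dt .$$

**(ii)** *There is $C$ such that, for large $N$, every optimal trajectory $x$ of $(\mathrm P_N)$ satisfies*
$$C^{-1}N^{2/3}\le\#\{i: h(x(i/N))=0\}\le CN^{2/3}.$$
*At most $CN^{1/3}$ sampling intervals contain a contact in their interior.*

**Remark 3.2.** The function $\Phi$ is the same for all problems, and we have no closed formula for it. Since $c_2>0$, the Richardson extrapolation $2V_{2N}-V_N$ has an error of exact order $N^{-4/3}$.

**Remark 3.3.** Hypothesis (H5) holds if the trajectories are uniformly bounded and $x^*$ is the only optimal trajectory of the relaxed problem. The theorem does not cover junctions with interior arcs, several constraints, or terminal constraints.

## 4. Application to an obstacle problem

Let $\varphi(t)=(t+t^2)/4$, and consider the problem
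$$\text{minimize } x(1)+\int_0^1\Big(x+\tfrac12u^2(1-u)^2\Big)dt,\qquad \dot x=u\in[-1,2],\quad x(0)=0,\quad x\ge\varphi .$$
Add time and the running cost as states. Then (H1)–(H3) and (H6) hold with $x^*=\varphi$, $u^0=0$, $u^1=1$, $\alpha=\dot\varphi$ and $\Delta=\eta=\nu=R^j=\chi=1$.

Hypothesis (H4) holds because $\mathcal J''(0)(w,w)=\int\sum_j\alpha^j(w^j)^2$. Hypothesis (H5) holds because the excess cost is a sum of nonnegative terms that controls $\|x-\varphi\|_{L^1}$ and the running cost. Hence
$$V_N=V+\frac1{2N}-\frac{\Phi(1/2)}{N^{4/3}}+o(N^{-4/3}),$$
and the optimal trajectories touch the obstacle at a number of sampling times of order $N^{2/3}$.

Hypothesis (H6) cannot simply be dropped. If $\varphi(t)=t/2$ and $N$ is even, the control $1,0,1,0,\dots$ costs only $V+1/(4N)$.

## 5. Preliminaries for the proof of Theorem 3.1

### 5.1. A lattice problem

In this section $N\ge1$ is real, $n:=N^{1/3}$, $T>0$, $I:=\lfloor TN\rfloor$ and $t_i:=i/N$. Let $\alpha,\chi,\omega$ be smooth on $[0,T]$, with $\dot\alpha\ne0$ and $\chi,\omega>0$. Write $\alpha_i=\alpha(t_i)$, and similarly for other functions. For $Y\in\mathbb R^{I+1}$, put
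$$\gamma_i:=Y_{i+1}-Y_i-\alpha_i,\qquad K(Y):=N\sum_{i<I}\gamma_i^2,\qquad E(Y):=\sum_{i<I}\Big[\frac{N\gamma_i^2}{2\chi_i}+\omega_i\psi(Y_i)\Big].$$

We also need oscillating coefficients. A *perturbation* consists of numbers $\tilde\chi_i\in[1/C,C]$ and $\tilde\sigma_i\in[-C,C]$, depending on $N$, and of a continuous function $\sigma$, such that for every $s>0$
$$\frac1N\sum_i\Big(\Big|\frac1n\sum_{i\le j<i+sn}(\tilde\chi_j-\chi_j)\Big|+\Big|\frac1n\sum_{i\le j<i+sn}(\tilde\sigma_j-\sigma_j)\Big|\Big)\longrightarrow0. \tag{5.1}$$
The perturbed energy is
$$\tilde E(Y):=\sum_{i<I}\Big[\frac{N(\gamma_i-\tilde\sigma_i/n^2)^2}{2\tilde\chi_i}+\omega_i\psi(Y_i)\Big].$$
It has a minimizer, being lower semicontinuous and coercive modulo integer translations. The energy $E$ is the case $\tilde\chi=\chi$, $\tilde\sigma=\sigma=0$.

**Proposition 5.1.** *The function $\Phi$ has the properties stated in Theorem 3.1. Put $\mathcal I:=\int_0^T\omega^{4/3}\chi^{1/3}\Phi(\dot\alpha/(\omega\chi))\,dt$.*

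**(a)** *For every perturbation, $\liminf n^{-2}\min\tilde E\ge-\mathcal I$.*

**(b)** *There are sequences $Y$ with $Y_0=0$, $Y_I\in\mathbb Z$ and $\max|\gamma_i|\le Cn^{-3/2}$, such that $n^{-2}E(Y)\to-\mathcal I$. The step functions $n^2\gamma$ tend weakly to $0$ in $L^2(0,T)$.*

The proof occupies the rest of this section. Constants $C,c>0$ depend only on $T$ and on bounds for the coefficients.

### 5.2. Dissection into pieces

Given $i$, let $A\ge1$ be the least power of $4$ for which there are coprime $q,r$ with
$$n/A\le q\le n\sqrt A,\qquad |q\alpha_i-r|\le1/(n\sqrt A).$$
Dirichlet's theorem gives $A\le4n$, so $q\le2n^{3/2}$. We call $[i,i+q]$ the *piece* starting at $i$. Its *height* is $A$ and its *weight* is $W:=qA/n$. Note that $W\ge\max(1,(q/n)^3)$.

**Lemma 5.2.**

**(i)** *If $j$ lies in a piece of height $A>1$, then $\Lambda(\alpha_j,n)$ has a point in $(0,4/A]\times[-C/\sqrt A,C/\sqrt A]$.*

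**(ii)** *In a family of nonoverlapping pieces in $[0,I]$, those of height at least $A$ have total length at most $CNA^{-3/2}$. If the whole family has length at most $\theta N$, its total weight is at most $C\theta^{1/3}n^2$.*

**(iii)** *Let $\delta$ be the oscillation of $Y_j-rj/q$ on a piece, and let $K$ be the part of $K(Y)$ on that piece. Then*
$$(n+q)\delta+\Big|\sum_{i\le j<i+q}\omega_j\psi(Y_j)\Big|\le C(W+\sqrt{WK}).$$

**(iv)** *Suppose that $Y$ is affine on a piece, with slope $r/q$ and integer end values. We call this an* edge*. Then its energy $E$ on the piece is at most $CW$, and $|\gamma_j|\le C_0n^{-3/2}$ for a fixed constant $C_0$.*

*Proof.* (i) Apply Dirichlet's theorem at the start of the piece with $Q=n\sqrt A/2$. By minimality of $A$, the resulting denominator satisfies $q'<4n/A$. Along the piece, $q'\alpha_j$ varies by at most $Cq'\sqrt A/n^2\le C/(n\sqrt A)$.

(ii) For each $q'\le4n/A$, the number $q'\alpha_j$ is within $C/(n\sqrt A)$ of an integer for at most $Cn^2/\sqrt A$ indices $j$, because $|\dot\alpha|\ge c$. Summing over $q'$ and using (i) gives the first claim. The total weight is then at most
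$$\sum_A\frac An\min(\theta N,CNA^{-3/2})\le C\theta^{1/3}n^2 .$$

(iii) We have $\delta\le1/(n\sqrt A)+Cq^2/N+\sqrt{qK/N}$, which gives the bound on $(n+q)\delta$. Freezing $\omega$ on the piece costs at most $Cq^2/N\le CW$. Lemma 2.1 concludes.

(iv) We have $|\gamma_j|\le C\sqrt A/n^2$, and the sum of $\psi$ is $-1/2$. ∎

Lay consecutive pieces from $0$, leaving at most $2n^{3/2}$ indices at the end. Lemmas 2.1 and 5.2 give, for every $Y$,
$$\Big|\sum_{i<I}\omega_i\psi(Y_i)\Big|+\#\{i:Y_i\in\mathbb Z\}\le C\big(n^2+n\sqrt{K(Y)}\big),\qquad \tilde E(Y)\ge cK(Y)-Cn^2. \tag{5.2}$$

### 5.3. Good lattices and the cell problem

We use parameters $\varepsilon,M,\delta_0,\rho,G,L$, chosen in this order in Section 5.6. Here $\varepsilon$ and $\delta_0$ are small, the others are large, and $L\gg\rho$. Constants $C$ do not depend on these parameters. Constants $C'$ may depend on $G$ and $\rho$, but not on $L$.

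If $\Lambda$ has no nonzero vertical vector, then vertical lines are dense in $\mathbb R^2/\Lambda$. Almost every lattice has this property. We can therefore choose $G$ and a relatively compact open set $\mathcal G\subset X$, with $\mu(\partial\mathcal G)=0$ and $\mu(\mathcal G)>1-\varepsilon$, such that every $\Lambda\in\mathcal G$ satisfies:

- **(G1)** $\Lambda$ has no nonzero point in $[-1/G,1/G]\times[-2,2]$;
- **(G2)** $\Lambda$ meets every translate of $[0,\delta_0]\times[0,G]$.

Put $\Lambda_i:=\Lambda(\alpha_i+\sigma_i/n^2,n)$. The next lemma estimates the sum of $\psi$ between two integer values of $Y$.

**Lemma 5.3.** *Suppose that $j_0<j_1$, that $Y_{j_0},Y_{j_1}\in\mathbb Z$, and that $0\le j_1-i\le\rho n$ for some $i$ with $\Lambda_i\in\mathcal G$. Lay consecutive pieces from $j_0$ as long as they end at or before $j_1$. Then*
$$\Big|\sum_{j_0\le j<j_1}\omega_j\psi(Y_j)\Big|\le C\sum_{\rm pieces}(W+\sqrt{WK})+C'\big(1+\sqrt{K_{[j_0,j_1]}}\big),$$
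*where $K_{[j_0,j_1]}$ is the part of $K(Y)$ on $[j_0,j_1]$.*

*Proof.* The lattice $\Lambda(\alpha_{j_1},n)$ is a shear of $\Lambda_i$ of size at most $C\rho$. By (G1), it has no nonzero point in $[-1/C',1/C']\times[-1,1]$. The first piece that does not fit contains $j_1$, so its height is at most $C'$ by Lemma 5.2(i). Thus at most $C'n$ indices remain. After enlarging $C'$, the same lattice property holds at all of them.

Continue with intervals given by Dirichlet's theorem with $Q=n$, as long as they fit. Their lengths lie between $n/C'$ and $n$. So there are at most $C'$ of them, and each satisfies Lemma 5.2(iii) with $W=1$.

What remains is an interval of length $q<n$, starting at some index $j$. We may assume $q\ge1$. Let $r$ be $Y_{j_1}-Y_{j_0}$ minus the sum of all numerators used so far, and let $S$ be the right-hand side of the claimed inequality. The increment of $Y$ on the last interval differs from $r$ by at most the sum of the previous oscillations $\delta$, hence by at most $CS/n$.

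It follows that $n|q\alpha_j-r|\le CS$, and that the oscillation on the last interval is at most $CS/n$. Applying the lattice property to $(q,r)/\gcd(q,r)$ gives $\gcd(q,r)\le C'+CS$. Lemma 2.1 now bounds the last sum by $CS$, and we enlarge the constants. ∎

We now define the cell problem. An *arc* for $\Lambda\in X$ is a triple $(s_0,v,y)$ such that
$$v=(v_1,v_2)\in\Lambda,\quad s_0\in[2,\rho],\quad s_0+v_1\in[L-\rho,L-2],\quad y\in H^1(0,v_1),\quad y(0)=0,\quad y(v_1)=v_2 .$$
Let $y^\circ$ be the chord of $y$, and let $k(v)$ be the largest integer such that $v/k(v)\in\Lambda$. Put
$$\operatorname{disc}(y):=\sum_{\lambda\in\Lambda,\ 0<\lambda_1<v_1}\big(\mathbf 1_{\lambda_2<y(\lambda_1)}-\mathbf 1_{\lambda_2<y^\circ(\lambda_1)}\big)-\int_0^{v_1}(y-y^\circ)\,ds-\frac{k(v)}2 .$$
For $P=(\kappa,\chi,\omega)$, define
$$e(P,\Lambda):=\inf_{\rm arcs}\Big[\int_0^{v_1}\frac{(y'-\kappa(s_0+s))^2}{2\chi}\,ds+\omega\operatorname{disc}(y)\Big],\qquad \bar e(P):=\frac1L\int_{\mathcal G}\min\big(e(P,\Lambda),ML\big)\,d\mu .$$
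We write $P(t):=(\dot\alpha(t),\chi(t),\omega(t))$.

The *block* $i$ is the interval $[i,i+B]$, where $B:=\lceil Ln\rceil$. We consider only blocks contained in $[0,I]$. A *discrete arc* of this block is a sequence on an interval $[j_0,j_1]$, with integer end values, such that
$$(j_0-i)/n\in[2,\rho],\qquad (j_1-i)/n\in[L-\rho,L-2].$$
Call $\Lambda$ *generic* if none of its nonzero points has first coordinate $0$, $L-4$ or $L-2\rho$. Almost every lattice is generic.

**Lemma 5.4.** *For fixed parameters, the energies of the discrete arcs of blocks with $\Lambda_i\in\mathcal G$ are bounded below, uniformly in $N$.*

*Suppose that $N\to\infty$, $t_i\to t$ and $\Lambda_i\to\Lambda\in\mathcal G$, with $\Lambda$ generic. Suppose also that the inner sums in (5.1), divided by $n$, tend to $0$ at $i$ for every rational $s$. Then the energies of any discrete arcs of these blocks have lower limit at least $e(P(t),\Lambda)$. For the unperturbed energy, there are discrete arcs with $|\gamma_j|\le C_0n^{-3/2}$ whose energies tend to $e(P(t),\Lambda)$.*

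*Proof.* Rescale a discrete arc by the linear map defining $\Lambda_i$, with its first point as the origin, and interpolate linearly. This gives an arc $(s_0,v,y)$ for $\Lambda_i$. Lemma 2.1, applied to the chord, yields the exact identity
$$\sum_{j_0\le j<j_1}\psi(Y_j)=\operatorname{disc}(y).$$
Freezing $\omega$ costs $O(L^2/n)$. The quadratic part of the energy equals
$$\int_0^{v_1}\frac{\big(y'-\dot\alpha_i(s_0+s)-(\tilde\sigma-\sigma_i)+o(1)\big)^2}{2\tilde\chi}\,ds,$$
where $\tilde\chi$ and $\tilde\sigma$ denote the rescaled step functions.

By (G1), $k(v)\le CG|v|$. Lemma 2.1 therefore bounds $|\operatorname{disc}(y)|$ by $C(G,L)(1+\|y'\|_{L^2})$. So the energy is bounded below and coercive.

Consider discrete arcs of bounded energy. Along a subsequence, $s_0$ converges, $v$ converges to a point of $\Lambda$, and $y$ converges weakly in $H^1$ after an affine change of variable. Moreover $\tilde\chi\rightharpoonup\chi(t)$ and $\tilde\sigma\rightharpoonup\sigma(t)$ weakly-$*$. The quadratic part is lower semicontinuous, by the inequality $a^2/\tilde\chi\ge2a\phi-\tilde\chi\phi^2$ applied with test functions $\phi$.

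Choose convergent bases of the lattices. Then $k(v)$ and the position of each lattice point relative to the chord are preserved. By genericity, the endpoints of the limit arc are the only lattice points on its two bounding vertical lines. Finally, the indicators $\mathbf 1_{\lambda_2<y(\lambda_1)}$ are lower semicontinuous. This proves the lower bound.

Conversely, take an arc for $\Lambda$. Subtract a small multiple of $s(v_1-s)$ from $y$, and then smooth it while keeping its endpoints. This preserves the count and changes the energy arbitrarily little. The new graph contains no lattice point other than its endpoints.

Adjust this graph affinely to the corresponding vector of $\Lambda_i$, and sample it. Genericity allows us to keep the constraints on $s_0$. The count is unchanged for large $N$, the energy converges, and $\gamma_j=O(n^{-2})$. A diagonal argument concludes. ∎

The same arguments show that $e$ is continuous when $\Lambda$ is restricted to generic lattices in $\mathcal G$. Thus $\bar e$ is well defined.

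Let $i$ be uniformly distributed among the blocks. By Theorem 2.2, the monotonicity of $\alpha$ and the invariance of $\mu$ under shears, $(t_i,\Lambda_i)$ converges in law to $dt/T\otimes\mu$. Here we use that consecutive lattices differ by a shear of size $o(1)$.

By Skorokhod's representation theorem and (5.1), we may assume along a subsequence that the convergence hypotheses of Lemma 5.4 hold almost surely. Fatou's lemma then applies to truncated block energies. We use this in the next two subsections.

### 5.4. Lower bound

Let $Y$ minimize $\tilde E$. Comparison with a sequence for which $\gamma=0$, together with (5.2), gives $K(Y)\le Cn^2$.

Put $\lambda_j:=N(\gamma_j-\tilde\sigma_j/n^2)/\tilde\chi_j$. If $0<j<I$ and $Y_j\notin\mathbb Z$, stationarity gives $\lambda_{j-1}-\lambda_j=\omega_j$. A run of $q\ge2$ consecutive such indices therefore has quadratic energy at least $cq^3/N$. Hence runs longer than $\rho n/2$ cover at most $CN/\rho^2$ indices. So, except for a proportion $C/\rho^2+o(1)$, every block contains a discrete arc of $Y$.

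Fix a residue class modulo $B$. Among the blocks in this class, select those that satisfy $\Lambda_i\in\mathcal G$ and contain a discrete arc of $Y$. Choose one arc in each. On average over the residue classes, the complement of these arcs has length at most $(\theta+o(1))N$, where
$$\theta:=C(\varepsilon+\rho^{-2}+\rho/L).$$

This complement consists of at most $Cn^2/L$ intervals. Lemma 5.3 applies to all except the first and the last. On those two we lay pieces and bound the remainder by $Cn^{3/2}$. By Lemma 5.2 and the Cauchy–Schwarz inequality, the average energy on the complement is at least
$$-\big(C\theta^{1/6}+C'L^{-1/2}+o(1)\big)n^2 .$$

Assign to block $i$ the following number:

- the minimum of $ML$ and the energy of its arc, if it is selected;
- $ML$, if $\Lambda_i\in\mathcal G$ but it is not selected;
- $0$, if $\Lambda_i\notin\mathcal G$.

The second case adds at most $(CM/\rho^2+o(1))n^2$ to the average total. Average over the residue classes, and apply Lemma 5.4 and Fatou's lemma. We obtain
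$$\liminf n^{-2}\min\tilde E\ge\int_0^T\bar e(P(t))\,dt-C\big(\theta^{1/6}+M/\rho^2\big)-C'L^{-1/2}. \tag{5.3}$$

### 5.5. Upper bound

Now take the unperturbed energy. Let $E_i^*$ be the infimum of the energies of the discrete arcs of block $i$ that satisfy $|\gamma_j|\le C_0n^{-3/2}$. It is attained if such arcs exist.

Concatenating edges from index $0$ gives a polygon of total weight at most $Cn^2$. By Lemma 5.2(ii), this polygon provides a discrete arc in all blocks except a proportion $C/\rho^3+o(1)$. By Lemma 5.2(iv) and Markov's inequality, $E_i^*\le ML$ except for a proportion $C(1/M+\rho^{-3})+o(1)$.

Fix a residue class, and select its blocks with $\Lambda_i\in\mathcal G$ and $E_i^*\le ML$. We construct $Y$ from left to right, starting from $Y_0=0$.

Before a selected block $i$, lay edges as long as they end at or before $i$. By (G1) and Lemma 5.2(i), the last vertex is at distance at most $C'n$ from $i$. Let $j_0$ be the first index of an optimal discrete arc of the block.

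By (G2), one straight segment with integer end values joins this vertex to an index in $[j_0-\delta_0n,j_0]$, with $|\gamma_j|\le C'/n^2$. Its energy is at most $C'$. From there, insert the optimal arc, translated by an integer vector.

The translation changes each $\gamma_j$ by at most $C\delta_0/n^2$. It preserves the values of $\psi$, and it changes the coefficients by $O(n^{-2})$. Its total cost over all blocks is thus at most $(C\delta_0+o(1))(n^2+K(Y))$.

After the last selected block, continue with edges. Stop the construction at the last vertex that is at least $n^{3/2}$ away from $I$. Finish with a constant $\gamma$, of size at most $n^{-3/2}$, chosen so that $Y_I\in\mathbb Z$. This last part costs $O(n^{3/2})$. For large $N$ we have $\max|\gamma_j|\le(C_0+1)n^{-3/2}$.

For small $\delta_0$ and large $L$, these bounds and (5.2) give $K(Y)\le CMn^2$. On average over the residue classes, the edges have total length at most $(\theta'+o(1))N$, where
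$$\theta':=C(\varepsilon+1/M+\rho^{-3}+\rho/L).$$
Their average energy is therefore at most $(C\theta'^{1/3}+o(1))n^2$.

The sum of $E_i^*$ over the selected blocks is at most the sum of $\mathbf 1_{\Lambda_i\in\mathcal G}\min(E_i^*,ML)$ over the class. Choose the best class, and apply Lemma 5.4 and the reverse Fatou lemma. We obtain
$$\limsup n^{-2}E(Y)\le\int_0^T\bar e(P(t))\,dt+C\big(\theta'^{1/3}+M\delta_0\big)+C'/L. \tag{5.4}$$

### 5.6. End of the proof of Proposition 5.1

**Existence of the limit.** Choose $\varepsilon$ small, $M$ large, $\delta_0\ll1/M$, $\rho\gg\sqrt M$, then $\mathcal G$ and $G$, and finally $L$ large. The errors in (5.3) and (5.4) become arbitrarily small, uniformly for coefficients with common bounds.

For constant $P$, it follows that $n^{-2}\min E$ converges to $T\phi(P)$. Here $\phi$ is the locally uniform limit of the functions $\bar e$ obtained from such choices. For variable $P$, (5.3) and (5.4) then have the common limit $\int_0^T\phi(P(t))\,dt$.

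**Scaling.** Dividing a constant-coefficient energy by $\omega$ replaces $N$ by $N/(\omega\chi)$, $T$ by $T\omega\chi$, and $(\kappa,\chi,\omega)$ by $(\kappa/(\omega\chi),1,1)$. Hence
$$\phi(\kappa,\chi,\omega)=-\omega^{4/3}\chi^{1/3}\Phi\big(\kappa/(\omega\chi)\big).$$
Since $\phi$ is finite and concave in $1/\chi$, the function $\Phi$ is continuous. This proves (a). A diagonal argument proves (b), except for the weak convergence.

**Weak convergence.** By (5.2), $n^2\gamma$ is bounded in $L^2$. Let $\bar\gamma$ be a weak limit. Apply (a) with $\tilde\chi=\chi$ and $\tilde\sigma_i=\sigma_i$. This gives $\int\bar\gamma\sigma/\chi\le\int\sigma^2/(2\chi)$ for every continuous $\sigma$, so $\bar\gamma=0$.

**Positivity.** In (3.1), take $\gamma=0$ and let $Y_0$ be uniform in $[0,1)$. The expected energy is zero. Put $\vartheta:=5^{-2/3}$, and divide the indices into intervals of about $2\sqrt\vartheta\,n$ steps. On each interval consider a symmetric tent function $b_j$ of height $\vartheta/n$. Both $\sum b_j$ and its quadratic energy tend to $1/5$.

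Let $Z$ be the number of $j$ in the interval for which $[Y_j-b_j,Y_j)$ contains an integer. Its expectation tends to $1/5$. Subtracting the tent changes the energy by $2/5+o(1)-Z$. Do so exactly when $Z\ge1$. The gain is then at least $(3/5-o(1))Z$. Summing expectations over the intervals gives
$$\Phi(\beta)\ge\frac3{25}\cdot\frac1{2\sqrt\vartheta}>\frac1{10}.\qquad∎$$

## 6. Proof of Theorem 3.1

Set $\tau:=1/N$ and $n:=N^{1/3}$. We use Section 5 with $T=1$, so that $\mathcal I=c_2$. We write $V:=g(x^*(1))$. Section 6.2 and (H5) will show that this is the infimum of (P).

### 6.1. An expansion of the cost

The vector field $f(\cdot,u^0(t))-f(\cdot,u^1(t))$ is transverse to $\{h=0\}$ at $x^*(t)$. In a tube around $x^*$, choose time-dependent coordinates $(\xi,z)$, centered at $x^*(t)$, such that $z=h(x)$ and $\xi\in\mathbb R^{d-1}$ is constant along this field. The system becomes
$$\dot\xi=F(t,\xi,z,u),\qquad \dot z=Z(t,\xi,z,u).$$
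By construction,
$$F(t,\xi,z,u^0(t))=F(t,\xi,z,u^1(t))=:\bar F(t,\xi,z),\qquad \bar F(t,0,0)=0,\qquad Z(t,0,0,u^j)=\Delta(\alpha-j).$$

The Hamiltonian takes the same value at $u^0$ and $u^1$, so the costate becomes $(\pi,0)$. Hypothesis (H3) now reads
$$-\dot\pi=\nabla_\xi\langle\pi,\bar F\rangle,\qquad \partial_z\langle\pi,\bar F\rangle=\eta,\qquad \nabla_\xi g=-\pi(1),\qquad \partial_zg=-\nu .$$
Derivatives without arguments are evaluated at $\xi=0$, $z=0$. A superscript $j$ on $F$ or $Z$ means $u=u^j$.

Consider an admissible sampled-data process in the tube. On the step $[t_i,t_{i+1})$, let $b=b_i\in\{0,1\}$ label the value $u^j(t_i)$ nearest to the control. Put
$$v:=u-u^b,\qquad v^j:=v\mathbf 1_{b=j},\qquad \Omega(t):=-\langle\pi,F(t,0,0,u(t))\rangle .$$
Thus $\Omega$ is the defect in the maximization of the Hamiltonian. By (H3), for small $\tau$,
$$\Omega\ge c|v|^2,\qquad \Omega=\tfrac12\langle R^bv,v\rangle+O(|v|^3).$$

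Let $\bar\xi$ solve $\dot{\bar\xi}=\nabla_\xi\bar F\,\bar\xi+\sum_j\nabla_uF^jv^j$ with $\bar\xi(0)=0$. Define
$$Q_0(v^0,v^1):=\tfrac12\nabla^2_{\xi\xi}g(\bar\xi(1),\bar\xi(1))-\int_0^1\Big\langle\pi,\ \tfrac12\nabla^2_{\xi\xi}\bar F(\bar\xi,\bar\xi)+\sum_j\nabla^2_{\xi u}F^j(\bar\xi,v^j)\Big\rangle dt .$$
This quadratic form is weakly sequentially continuous on $L^2\times L^2$.

Suppose that $\|z\|_1$ and $\|v\|_2$ are small. Gronwall's lemma and the Lipschitz continuity of $z$ give
$$\|\xi-\bar\xi\|_\infty\le C(\|z\|_1+\|v\|_2^2),\qquad \|z\|_\infty\le C\|z\|_1^{1/2},\qquad \|z\|_2\le C\|z\|_1^{3/4}.$$
Taylor's formula gives
$$\frac d{dt}\langle\pi,\xi\rangle=-\Omega+\eta z+\Big\langle\pi,\tfrac12\nabla^2_{\xi\xi}\bar F(\xi,\xi)+\nabla^2_{\xi u}F^b(\xi,v)\Big\rangle+O\big(|\xi|(|\xi|+|v|)^2+|z|(|\xi|+|z|+|v|)\big).$$
Integrate this identity and expand $g$. Since $z\le0$, we obtain
$$g(x(1))-V=\int\eta|z|+(\nu+o(1))|z(1)|+\int\Omega+Q_0(v^0,v^1)+O\big(\|z\|_1^{3/2}+\|z\|_1^{3/4}\|v\|_2+\|v\|_2^3\big). \tag{6.1}$$
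The $o(1)$ tends to zero with $\|z\|_1+\|v\|_2$.

The same calculation applies to the system in (H4), where $z=0$. There the variation of the weight $a$ contributes only at third order, because $\langle\pi,\nabla_uF^j\rangle=0$. Hence
$$Q(w):=\tfrac12\mathcal J''(0)(w,w)=\tfrac12\sum_j\int\alpha^j\langle R^jw^j,w^j\rangle+Q_0(\alpha^0w^0,\alpha^1w^1)\ge c\|w\|_2^2. \tag{6.2}$$

We now associate a lattice sequence with the process. Put
$$D_i:=-\frac{z_i}{\tau\Delta_i}\ge0,\qquad Y_i:=\sum_{k<i}b_k-D_i .$$
Since $Y_i+D_i$ is an integer,
$$D_i\ge\tfrac12+\psi(Y_i). \tag{6.3}$$
Integrating the equation for $z$ over one step gives
$$\gamma_i=\langle\ell^{b_i}_i,v_i\rangle+\Delta_i^{-1}\langle\nabla_\xi Z^{b_i},\xi_i\rangle+O(|v_i|^2+|\xi_i|^2+|z_i|+\tau). \tag{6.4}$$
The trapezoidal rule on each step gives
$$\int\eta|z|=\tau^2\sum_{i<N}\omega_iD_i+O(\tau^2+\tau\|z\|_\infty). \tag{6.5}$$

### 6.2. Construction of a good sampled-data control

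Take $Y$ from Proposition 5.1(b), and put $b_i:=\lceil Y_{i+1}\rceil-\lceil Y_i\rceil$. For large $N$, $b_i\in\{0,1\}$. Divide the steps into windows containing between $n^{1/4}$ and $2n^{1/4}$ steps. The partial sums of $b_i-\alpha_i-\gamma_i$ are bounded. Hence the frequency of $b=1$ on each window is $\alpha+o(1)$, uniformly.

On each window set $\gamma_i':=\chi_i^{b_i}\lambda$, where the constant $\lambda$ is chosen so that $\sum\gamma_i'=\sum\gamma_i$ on that window. The sequence with increments $\alpha_i+\gamma'_i$ stays within $Cn^{-5/4}$ of $Y$. Decrease $\gamma_0'$ by this amount. The resulting sequence $Y'$ satisfies
$$Y_0'=0,\qquad 0\le Y_i-Y_i'\le Cn^{-5/4}.$$
The Cauchy–Schwarz inequality on each window gives
$$N\sum_i\frac{\gamma_i'^2}{2\chi_i^{b_i}}\le N\sum_i\frac{\gamma_i^2}{2\chi_i}+o(n^2). \tag{6.6}$$

Put $\hat v_i:=(\gamma_i'/\chi_i^{b_i})(R_i^{b_i})^{-1}\ell_i^{b_i}$. The functions $n^2\hat v\,\mathbf 1_{b=j}$ are bounded in $L^2$. They tend weakly to zero, because their window averages are continuous multiples of those of $n^2\gamma$, up to $o(1)$ in $L^2$.

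Choose the control inductively. On step $i$, take $u=u^{b_i}(t_i)+\theta_i(R_i^{b_i})^{-1}\ell_i^{b_i}$, and choose $\theta_i$ so that
$$D_{i+1}=\lceil Y_{i+1}\rceil-Y'_{i+1}.$$
By (6.4) and $\chi^j>0$, this is possible as long as $\xi$ is small. It gives $z=O(\tau)$ and $v=\hat v+O(|\xi|+\tau+\gamma'^2)$. Gronwall's lemma then yields
$$\|\xi\|_\infty\le C\sup_t\Big|\int_0^t\nabla_uF^b\,\hat v\Big|+C\tau=o(\tau^{2/3}).$$
So the construction continues up to time $1$.

The function $z$ is monotone on each step and nonpositive at the sampling times. Thus the process is admissible. Moreover,
$$\|v-\hat v\|_2=o(\tau^{2/3}),\qquad Q_0(v^0,v^1)=o(\tau^{4/3}),\qquad |z(1)|\le C\tau n^{-5/4}=o(\tau^{4/3}).$$
Since $\sum_i(Y_i-Y_i')=o(n^2)$, equations (6.1), (6.5) and (6.6) give
$$V_N-V\le c_1\tau+\tau^2E(Y)+o(\tau^{4/3})=c_1\tau-c_2\tau^{4/3}+o(\tau^{4/3}). \tag{6.7}$$

By (H5), $V$ is the infimum of (P), and nearly optimal trajectories of $(\mathrm P_N)$ lie in the tube for large $N$. Compactness of $U^N$ then gives a solution of $(\mathrm P_N)$.

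### 6.3. A priori estimates and the lower bound

Take any sequence of solutions of $(\mathrm P_N)$, with the associated $b,v,D,Y,\gamma$. By (H5), $(\xi,z)\to0$ uniformly. Integrating the derivative of $\langle\pi,\xi\rangle$ gives $\int\Omega\to0$, so $\|v\|_2\to0$. The equation for $z$ then gives $b\rightharpoonup\alpha$ weakly-$*$.

**Coercivity.** We claim that, for large $N$,
$$\int\Omega+Q_0(v^0,v^1)\ge c\|v\|_2^2. \tag{6.8}$$
Otherwise, pass to a subsequence on which the ratio of the left side to $\|v\|_2^2$ has nonpositive upper limit and $v^j/\|v\|_2\rightharpoonup\alpha^jw^j$.

The set where $|v|\le\|v\|_2^{1/2}$ has measure tending to $1$. Integrate over it the nonnegative quantity $\langle R^b(v/\|v\|_2-w^b),v/\|v\|_2-w^b\rangle$, and expand. This gives
$$\liminf\|v\|_2^{-2}\int\Omega\ge\tfrac12\sum_j\int\alpha^j\langle R^jw^j,w^j\rangle .$$
If $w\ne0$, the lower limit of the ratio is at least $Q(w)>0$. If $w=0$, it is positive because $\Omega\ge c|v|^2$. This contradiction proves (6.8).

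**Size of the deviations.** Equations (6.1), (6.7) and (6.8) first give $\|z\|_1+\|v\|_2^2\le C\tau$. They then give
$$V_N-V\ge\int\eta|z|+c\|v\|_2^2-C\tau^{3/2}.$$
By (6.4), $\sqrt{K(Y)}\le CN(\|v\|_2+\tau^{3/4})$. Thus (5.2), (6.3) and (6.5) imply
$$\int\eta|z|\ge c_1\tau-C\tau^{4/3}-C\tau^{2/3}\|v\|_2 .$$
Comparing with (6.7), we find
$$\|v\|_2+\|\xi\|_\infty\le C\tau^{2/3},\qquad \|z\|_1\le C\tau,\qquad \|z\|_2\le C\tau^{3/4},\qquad K(Y)\le Cn^2. \tag{6.9}$$
In particular, the remainder in (6.1) is $O(\tau^{17/12})=o(\tau^{4/3})$.

Call step $i$ *regular* if $|v_i|\le\tau^{1/3}$, and *exceptional* otherwise. By (6.9), there are at most $Cn$ exceptional steps.

**The lower bound.** Along a subsequence, $n^2v^j\rightharpoonup\alpha^jw^j$ in $L^2$, and $n^2\xi$ converges uniformly to some $\xi_\infty$. Fix continuous functions $\tilde w^j$, and define
$$\tilde\sigma_i:=\big(\langle\ell^{b_i},\tilde w^{b_i}\rangle+\Delta^{-1}\langle\nabla_\xi Z^{b_i},\xi_\infty\rangle\big)(t_i).$$
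Put $\tilde\chi_i:=\chi_i^{b_i}$ on regular steps, and $\tilde\chi_i:=C_*$ on exceptional steps, where $C_*$ is a large constant.

These coefficients form a perturbation in the sense of (5.1). Indeed,
$$\sum_{i\le k<i'}(b_k-\alpha_k)=D_{i'}-D_i+\sum_{i\le k<i'}\gamma_k ,$$
the mean of $D_i$ is bounded, and the mean of $|\gamma_i|$ tends to zero.

On regular steps, (6.4) and (6.9) give
$$\gamma_i-\tilde\sigma_i/n^2=\langle\ell_i^{b_i},v_i-\tilde w_i^{b_i}/n^2\rangle,$$
up to an error that is $o(n^{-2})$ in $L^2$. We also have $\langle\ell^j,a\rangle^2/\chi^j\le\langle R^ja,a\rangle$ for every vector $a$.

On exceptional steps, $(\gamma_i-\tilde\sigma_i/n^2)^2\le C|v_i|^2$. So, for large $C_*$, this quantity divided by $2C_*$ is at most the mean of $\Omega$ on the step. Summing over all steps gives
$$n^{-2}\sum_i\frac{N(\gamma_i-\tilde\sigma_i/n^2)^2}{2\tilde\chi_i}\le n^4\!\int\Omega-\sum_j\int\alpha^j\langle R^jw^j,\tilde w^j\rangle+\tfrac12\sum_j\int\alpha^j\langle R^j\tilde w^j,\tilde w^j\rangle+o(1).$$
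Combine this with (6.1)–(6.3), (6.5) and the weak continuity of $Q_0$:
$$n^4(V_N-V-c_1\tau)\ge n^{-2}\tilde E(Y)+Q(w)-C\|w-\tilde w\|_2^2-o(1).$$
Now use Proposition 5.1(a) and $Q(w)\ge0$, and let $\tilde w\to w$ in $L^2$. The lower limit of the left side is at least $-c_2$. Together with (6.7), this proves Theorem 3.1(i).

### 6.4. Counting the contacts

On a regular step, $z$ is strictly monotone. So contacts between sampling times occur only in the at most $Cn$ exceptional steps. If $z_i=0$, then $Y_i\in\mathbb Z$. By (5.2) and (6.9), this happens for at most $Cn^2$ indices. It remains to prove the lower bound in (ii).

**The maximum principle.** Let $k$ be the first regular step with $z_k<0$. Then $k\le Cn^2$. The process is optimal on $[t_k,1]$ for its fixed initial state.

Apply [3, Theorem 3.7] to this problem. It provides $\lambda\ge0$, a nonnegative measure $d\eta_N$ supported on the contact set, and a costate $(\pi_N,\zeta)$ of bounded variation, not all zero. With $\mathcal H:=\langle\pi_N,F\rangle+\zeta Z$ evaluated along the process, they satisfy
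$$-\dot\pi_N=\nabla_\xi\mathcal H,\qquad d\zeta=-\partial_z\mathcal H\,dt+d\eta_N,\qquad (\pi_N,\zeta)(1)=-\lambda\nabla g(x(1)).$$
Moreover, $\int_{t_i}^{t_{i+1}}\nabla_u\mathcal H\,dt=0$ on each regular step, since the control is interior there.

**Normality.** Let $S:=\sup(|\pi_N|+|\zeta|)$. Inside a regular step the costate is $CS$-Lipschitz. Since $\ell^j\ne0$, the gradient condition gives $|\zeta|\le C|\pi_N|+C\tau S$ there.

The function $\zeta+CSt$ is nondecreasing. Each run of exceptional steps has duration at most $C\tau^{2/3}$. It is preceded by a regular step, and it is followed by a regular step or by the final time. Hence
$$|\zeta|\le C(|\pi_N|+\lambda+\tau^{2/3}S)\quad\text{on }[t_k,1].$$
Gronwall's lemma, applied backward in time, gives $S\le C\lambda$ for large $N$. If $\lambda=0$, the costate and the measure would vanish, since $t_k$ is not a contact time. So we may take $\lambda=1$.

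**Runs without contact.** Let $\Theta^j(t,\xi,\varpi)$ be the solution $\zeta$ of
$$\big\langle\ell^j,\ \nabla_u\big(\langle\pi+\varpi,F\rangle+\zeta Z\big)(t,\xi,0,u^j(t))\big\rangle=0 .$$
This function is smooth, and $\Theta^j(t,0,0)=0$. Inside a regular step $i$ of type $j$, the gradient condition gives
$$\zeta=\Theta^j(t,\xi,\pi_N-\pi)+O(|v_i|+|z_i|+\tau). \tag{6.10}$$
The exceptional steps have total duration $o(1)$. So (6.9), (6.10) and Gronwall's lemma show that $\pi_N-\pi\to0$ uniformly, and that $\zeta\to0$ uniformly inside regular steps.

Delete the exceptional steps from $[t_k,1]$, and cut what remains at the contact sampling times. Inside each resulting run, $d\eta_N=0$. Therefore, uniformly on these runs,
$$\dot\zeta=-\eta+o(1),\qquad \dot\xi=o(1),\qquad \dot\pi_N-\dot\pi=o(1).$$
For both values of $j$, the function $\zeta-\Theta^j(t,\xi,\pi_N-\pi)$ thus has derivative at most $-c$ on each run.

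A run of $q$ steps contains at least $q/2$ steps of one type $j$. At their midpoints, the values of this function are separated by at least $c\tau$. By (6.10),
$$q^3\le C\sum_{i\ \text{in the run}}\big(1+N^2|v_i|^2+N^2z_i^2\big).$$
Summing over the runs and using (6.9) gives $\sum q^3\le CN^{5/3}$. On the other hand, $\sum q\ge N/2$.

By Hölder's inequality, the number of runs is at least
$$\Big(\sum q\Big)^{3/2}\Big(\sum q^3\Big)^{-1/2}\ge cN^{2/3}.$$
Only $CN^{1/3}$ of the cuts come from exceptional steps. Hence at least $cN^{2/3}$ sampling times are contact times. Since the sequence of solutions was arbitrary, this proves Theorem 3.1(ii). ∎
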